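\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp thresholds and convergence from a random start\\ for sparse spectral decomposition in networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the two iterative thresholding algorithms of Arroyo and Levina for estimating sparse overlapping community memberships. Their main theorem shows that the true memberships are a fixed point of one of the algorithms, in a block model without overlaps and with degrees of order at least $\sqrt{n\log n}$. We prove convergence at degree $\log n$, with sharp constants. Under a degree-corrected model with overlaps, we find the threshold for the existence of a fixed point with the correct support near the truth, and show that this point attracts a ball of constant radius. For two communities with a small constant fraction of overlapping nodes, the algorithm reaches it from a uniformly random assignment. In the planted bisection model this gives exact recovery down to the information-theoretic limit, with no spectral initialization.
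\end{abstract}

\section{Introduction}

Many networks are organized into communities, and their nodes often take part in more than one. The stochastic block model (SBM) \cite{HLL} gives each node a single label. Overlapping models, such as the overlapping continuous community assignment model (OCCAM) \cite{ZLZ}, replace the label by a non-negative vector. The support of this vector lists the communities of the node, and is usually its most interpretable feature.

Arroyo and Levina \cite{AL} estimate the supports by alternating multiplication by the adjacency matrix with thresholding at a level $\lambda$. They give two algorithms, SPCA-eig for general networks and SPCA-CD for homogeneous degrees. Their main theorem concerns the planted partition model with $K$ communities of size at least $m$ and edge probabilities $p>q$. It states that the true membership matrix is a fixed point of SPCA-CD with high probability if
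\begin{equation}\label{eq:old}
\lambda p-q>c_1\sqrt{\log(Kn)/m},\qquad c_1>2 .
\end{equation}
This excludes sparse networks and overlaps, and does not say that the fixed point is ever reached. More general models and convergence are left open in \cite{AL}.

For disjoint communities, the limit of exact recovery is known \cite{ABH,MNS,AS}, and several iterative methods attain it from an informative start. The projected power method of \cite{WLZS} assumes partial recovery, the method of \cite{WZS} first runs a separate eigenvector iteration, and the variational results of \cite{ZZ,LWY} use a warm or spectral start. Random starts are less well understood. Mean-field iterations with estimated parameters can converge to an uninformative point \cite{SWM}, and the guarantee of \cite{YWS} for a structured variant needs degree of order $\sqrt n\log n$. For continuous overlapping memberships, supports can be found by thresholding estimates with small row-wise error \cite{AGHK,JKL,MSC,KW}. These bounds do not locate a threshold. For example, in our setting the bound of \cite{KW} is $C\sqrt{\log n/d}$ at degree $d$, and assumes $d/\log n\to\infty$. The sharp results of \cite{AS} cover overlaps only with finitely many membership profiles.

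Here we prove three results. Theorem~\ref{thm:local} gives a sharp threshold for SPCA-eig under OCCAM, for any fixed $K$, with linear convergence from a neighborhood of the truth. Theorem~\ref{thm:global}, the main result, shows that for $K=2$ the same iteration, with a fixed $\lambda$, converges from a random assignment at logarithmic degree. It allows unequal sizes, degree heterogeneity and some overlap. Theorem~\ref{thm:cd} returns to the setting of \eqref{eq:old}, weakens the hypothesis to a sharp one, and adds convergence.

\section{A model with sparse overlapping memberships}

For matrices or vectors with $n$ rows, write $\ip UV=U^\top V/n$ and $\|U\|=\|U\|_F/\sqrt n$, and let $\|U\|_{2,\infty}$ be the largest Euclidean norm of a row. Absolute values and positive and negative parts of vectors are entrywise. ``With high probability'' means with probability tending to one.

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means given by
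\[
P=\frac dn\,XBX^\top .
\]
The matrix $X\in\R^{n\times K}$ is non-negative, with rows $x_i$ and columns $X_k$. This is OCCAM with the degree parameters absorbed into $X$. A node is \emph{pure} if $x_i$ has one non-zero entry, and \emph{mixed} otherwise.

We fix $K\ge2$, $B$, a threshold $\lambda\in(0,1)$ and a constant $\kappa>0$. We assume $\kappa\log n\le d=o(n)$ and $d/\log n\to\tau\in(0,\infty]$. The empirical distribution of the rows converges weakly to a measure $\mu$, whose support $\cX$ contains all the rows. Put $G=\int xx^\top d\mu$, and scale the columns so that $G_{kk}=1$. We use the following conditions.
\begin{itemize}
\item[(A1)] Every $x\in\cX$ has $\kappa\le\|x\|_\infty\le1/\kappa$, and its non-zero entries are at least $\lambda\|x\|_\infty+\kappa$.
\item[(A2)] $B$ is symmetric, has entries in $[\kappa,1/\kappa]$, and $\|B^{-1}\|_\op\le1/\kappa$.
\item[(A3)] For each $k$ and each $w\in\R^K$ with $w_k=0$, $\int_{\{x_k=0\}}(w^\top x)^2d\mu\ge\kappa\|w\|_2^2$.
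\end{itemize}
Condition (A1) says that thresholding does not erase true memberships, as is already required for the noiseless result in \cite[Proposition 3]{AL}. It makes $\supp x$ locally constant on $\cX$. Condition (A3) is the classical rank condition for identifying factor loadings from their zeros \cite{AR}. It holds if every community has a positive fraction of pure nodes.

\section{Convergence of sparse iterative thresholding}

Both algorithms apply to each row the function
\[
\cS(z)_k=z_k\,1\{z_k>\lambda\|z\|_\infty\}.
\]
For a non-empty set $S\subseteq[K]$, define the margin
\[
\Delta_S(z)=\min\Big\{\min_{k\in S}(z_k-\lambda\|z\|_\infty),\ \min_{k\notin S}(\lambda\|z\|_\infty-z_k)\Big\},
\]
and write $\Delta_x$ for $\Delta_{\supp x}$. The support of $\cS(z)$ equals $S$ if $\Delta_S(z)>0$, and differs from $S$ if $\Delta_S(z)<0$. All proofs are in the Appendix.

\subsection{Support recovery with overlapping communities}

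Let $\cN$ rescale each column so that $\|\cdot\|=1$. SPCA-eig is the iteration $V^{(t+1)}=F(V^{(t)})$, where
\[
F(V)=\cN(\cS(\cT(V))),\qquad \cT(V)=AV\ip V{AV}^{-1}\ip VV .
\]
Up to the factor $\sqrt n$, this is Algorithm 1 of \cite{AL}. That algorithm is undefined when $\ip V{AV}$ is singular, and in this case we use the adjugate in place of the inverse.

With $L=(GB)^{-1}$, define
\begin{gather*}
\Lambda_x(w)=\int x^\top By\,\big(e^{w^\top Ly}-1\big)\,d\mu(y),\qquad
\Lambda_x^*(z)=\sup_w\{w^\top z-\Lambda_x(w)\},\\
I(\lambda)=\inf\{\Lambda_x^*(z):x\in\cX,\ \Delta_x(z)\le0\}.
\end{gather*}
The exponent $I(\lambda)$ is positive. It is the cost of the cheapest fluctuation of one node's edges that gives it a wrong support.

\begin{theorem}\label{thm:local}
Assume (A1)--(A3). There are $\delta>0$, $\rho<1$ and $C$, depending only on $K,\lambda,\kappa$, for which the following holds with $\cB=\{V:\|V-X\|\le\delta\}$.
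\begin{itemize}
\item[(a)] If $\tau I(\lambda)>1$, then with high probability $F$ has a fixed point $\hat V$ with $\supp\hat V=\supp X$ and $\|\hat V-X\|=o(1)$. Moreover, simultaneously for all $V^{(0)}\in\cB$,
\[
\|V^{(t)}-\hat V\|\le\rho^t\|V^{(0)}-\hat V\|,\qquad \supp V^{(t)}=\supp X\ \text{ for all }t\ge C\log n .
\]
\item[(b)] If $\tau I(\lambda)<1$, and $\lambda$ is outside a countable set determined by $\mu$ and $B$, then with high probability no fixed point in $\cB$ has the support of $X$.
\end{itemize}
\end{theorem}

The initial value may depend on $A$. A variant of the vertex hunting method of \cite{JKL} supplies one.

\begin{proposition}\label{prop:start}
Assume (A1)--(A3), and that $\mu$ gives positive mass to the pure vectors of each community. One can compute from $A$, in polynomial time, a matrix $V^{(0)}$ such that with high probability $\|V^{(0)}-X\|=o(1)$ after permuting columns.
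\end{proposition}

\subsection{Convergence from a random assignment}

Let $K=2$, and assign each node to one of the two columns by a fair coin. That is, $V^{(0)}=\cN(\sigma_+,\sigma_-)$, where $\sigma$ is uniform on $\{\pm1\}^n$ and independent of $A$. We need one more condition.
\begin{itemize}
\item[(A4)] There are $\theta_1,\theta_2>0$ such that $(\theta_1,0)$ and $(0,\theta_2)$ each occur as at least $\kappa n$ rows of $X$, and $x_{i1}/\theta_1+x_{i2}/\theta_2\le1$ for all $i$.
\end{itemize}
This holds in a two-block SBM with blocks of linear size. It also permits mixed nodes whose rows are convex combinations of pure rows, and degree parameters whose largest value in each community is shared by a positive fraction of nodes.

\begin{theorem}\label{thm:global}
Let $K=2$ and assume (A1)--(A4). There are $\omega>0$ and $C$, depending only on $\lambda,\kappa$, such that if at most $\omega n$ nodes are mixed, then with high probability the randomly initialized iteration enters $\cB$, up to exchanging columns, within $C\log n/\log d$ steps. If also $\tau I(\lambda)>1$, then it converges to $\hat V$, and every iterate after $C\log n$ steps has exactly the support of $X$, up to the same exchange.
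\end{theorem}

At logarithmic degree, the proof has to follow an unbounded number of discontinuous steps on one graph. This is possible because, while the signal is weak, the two columns are close to $w_+$ and $w_-$ for a single vector $w$. Their span therefore nearly contains $w=w_+-w_-$, and in this direction thresholding loses almost nothing. The signal grows by a factor of order $\sqrt d$ per step, and the error caused by the nonlinearity stays below it. Tracking a small signal through a random initial phase is familiar from phase retrieval \cite{CCFM}. Here it requires showing that powers of the noise matrix keep a random vector spread over both communities for about $\log n/\log d$ steps.

\subsection{The algorithm for homogeneous degrees}

SPCA-CD acts on matrices whose rows are probability vectors. It computes $\widetilde T_{ik}=(AV)_{ik}/\sum_jV_{jk}$, applies $\cS$, and rescales each non-zero row to sum to one. This normalization follows the text of \cite{AL} and the proof of its main theorem; the pseudocode there uses the column sums of $AV$ instead.

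In this subsection, $A$ follows the planted partition model with membership matrix $Z$, sizes $n_k\ge m$, and probabilities $p$ within and $q$ between communities. All parameters, including $K$ and $\lambda$, may depend on $n$. Put
\[
D=\lambda p-q,\qquad J_\lambda(p,q)=\sup_{t\ge0}\{p(1-e^{-\lambda t})-q(e^t-1)\}.
\]

\begin{theorem}\label{thm:cd}
(a) For each $\eta\in(0,1)$ there are $\delta_0>0$ and $n_0$ with the following property. If $n\ge n_0$,
\begin{equation}\label{eq:new}
mJ_\lambda(p,q)\ge(1+\eta)\log(Kn)\quad\text{and}\quad mD\ge\eta\log n,
\end{equation}
then with probability at least $1-3n^{-\eta/2}$, $Z$ is a fixed point of SPCA-CD, and is reached within $1+\log_2n$ steps from every start that differs from $Z$ in at most $\delta_0mD/p$ rows.

(b) Fix $K$, $\lambda$ and $a>b>0$. Let the sizes be equal, $p=a\log n/n$ and $q=b\log n/n$. The probability that $Z$ is a fixed point tends to one if $J_\lambda(a,b)>K$, and to zero if $J_\lambda(a,b)<K$.
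\end{theorem}

When $D>0$, the inequality $1-e^{-\lambda t}\ge\lambda(1-e^{-t})$ gives
\begin{equation}\label{eq:Jlow}
J_\lambda(p,q)\ge(\sqrt{\lambda p}-\sqrt q)^2\ge D^2/(4p).
\end{equation}
So \eqref{eq:old} implies \eqref{eq:new}, for some $\eta$ depending only on $c_1$. Unlike SPCA-eig, this algorithm does need an informative start.

\begin{proposition}\label{prop:collapse}
Fix $K$ and $\lambda$, and suppose that the smallest expected degree divided by $\log n$ tends to infinity. If SPCA-CD starts from a uniformly random assignment, then with high probability every later iterate assigns every node to all $K$ communities.
\end{proposition}

\subsection{The effect of the thresholding parameter}

In the planted bisection model, the exponent of SPCA-eig is explicit.

\begin{corollary}\label{cor:it}
Consider two equal communities with $p=a\log n/n$, $q=b\log n/n$ and $a>b>0$. Taking $d=\log n$,
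\[
I(\lambda)=\tfrac12J_{\lambda'}(a,b),\qquad \lambda'=\frac{\lambda a+b}{a+\lambda b}.
\]
If $\sqrt a-\sqrt b>\sqrt2$, then for every fixed $\lambda$ close enough to one, SPCA-eig started from a random assignment recovers both communities exactly in $O(\log n)$ iterations, with high probability.
\end{corollary}

No method succeeds when $\sqrt a-\sqrt b<\sqrt2$ \cite{ABH,MNS}. Since $\lambda'>\lambda$, SPCA-eig also tolerates a weaker signal than SPCA-CD at the same $\lambda$.

\section{Discussion}

Both algorithms of \cite{AL} recover the supports at logarithmic degree, and for two communities SPCA-eig needs no informative start. Some limits remain. With overlaps, $I(\lambda)$ gives the threshold of this algorithm, and we do not claim that it is the information-theoretic one. The theorem on random starts does not cover $K\ge3$, where the identity $w=w_+-w_-$ has no evident counterpart, nor a large fraction of mixed nodes. For those cases our guarantee uses the start of Proposition~\ref{prop:start}. Data-driven choices of $\lambda$ also remain to be analyzed.

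\appendix
\section{Appendix}

Constants $c,C>0$ depend only on $K,\lambda,\kappa$ and may change between lines, and $n$ is large. For objects with $n$ rows, $O(\cdot)$ refers to $\|\cdot\|$. Put $\eps=d^{-1/2}$, $W=A-\E A$ and $\bar P=P/d$. Conditions (A1)--(A3) give $P_{ij}\asymp d/n$ and $G\succeq(\kappa/2)I$. We use four standard facts.
\begin{itemize}
\item[(F1)] If $\max P_{ij}\le Cd/n$ and $d\ge c\log n$, then with high probability $\|W\|_\op\le C\sqrt d$ \cite[Theorem 5.2]{LR}. By Chernoff's bound, all degrees are also at most $Cd$.
\item[(F2)] If events $E_i$ are determined by independent variables, each affecting at most two events, then $\Prob(\bigcap_iE_i)\le\prod_i\Prob(E_i)^{1/2}$ \cite{Fin}.
\item[(F3)] A convex function of independent uniform signs with Euclidean Lipschitz constant $l$ has variance at most $4l^2$ \cite[Theorem 3.17]{BLM}.
\item[(F4)] If $d^{-1}\log\E e^{dw^\top\xi}$ converges for all $w$ to a finite differentiable function, then $\xi$ satisfies the large deviation principle at speed $d$, with the Legendre transform of the limit as rate \cite[Theorem 2.3.6]{DZ}.
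\end{itemize}
Let $z_S$ be $z$ with the entries outside $S$ set to zero. If $\Delta_S(z^0)>0$, then
\begin{equation}\label{eq:stab}
\|\cS(z)-z_S\|_2\le\Big(1+\frac{2\|z^0\|_2}{\Delta_S(z^0)}\Big)\|z-z^0\|_2 .
\end{equation}
Indeed, the left side vanishes when $\|z-z^0\|_2<\Delta_S(z^0)/2$, and is always at most $\|z\|_2$.

\subsection*{Proof of Theorem \ref{thm:local}}

\emph{Step 1: the iteration with known support.} As in \cite{Ma}, we compare with an oracle iteration. Let $\mathcal P$ set the entries outside $\supp X$ to zero. For a symmetric matrix $M$, put
\[
\Gamma_M(V)=\ip V{MV}^{-1}\ip VV,\qquad \Phi_M(V)=\cN\big(\mathcal P(MV\Gamma_M(V))\big).
\]
For $M=\bar P$ and $V$ near $X$,
\[
\bar PV\Gamma_{\bar P}(V)=X\ip VX^{-1}\ip VV=X+X\ip VX^{-1}\ip V{V-X}.
\]
The derivative of this map at $X$ is the orthogonal projection $\Pi$ onto the column space of $X$. Consider a perturbation $E$, and write $\Pi E_k=\alpha X_k+f$ with $f=Xw$ orthogonal to $X_k$. Column $k$ of the derivative of $\Phi_{\bar P}$ is then $f1_{\{X_k>0\}}/\|X_k\|$. By (A3),
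\[
\|f1_{\{X_k=0\}}\|^2\ge(\kappa-o(1))\sum_{l\ne k}w_l^2\ge c\|f-w_kX_k\|^2\ge c\|f\|^2 .
\]
Since $\|X_k\|\to1$, the derivative has norm at most $1-c$.

The map $\Phi_M$ is built from bounded multilinear maps, the inverse of a well-conditioned $K\times K$ matrix, and the normalization of columns of norm near one. Near $(X,\bar P)$, its derivative is therefore $C$-Lipschitz in $(V,M)$, with the operator norm on $M$. For small $\delta$ and $\|M-\bar P\|_\op\le C\eps$, it follows that $\Phi_M$ contracts distances by a factor $\rho_0<1$ on $\{\|V-X\|\le3\delta\}$. Also $\Phi_M(X)=X+o(1)$. So $\Phi_M$ has a unique fixed point in this ball, at distance $o(1)$ from $X$, uniformly in $M$. From now on $M=A/d$, we drop the subscript, and we call the fixed point $\hat V$.

\emph{Step 2: the rows of the fixed point.} Let $\xi_i=d^{-1}\sum_jA_{ij}Lx_j$. We claim that with high probability
\begin{equation}\label{eq:rows}
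\|M\hat V\|_{2,\infty}\le C,\qquad \max_i\|\cT(\hat V)_{i\cdot}-\xi_i\|_2=o(1).
\end{equation}
We use the leave-one-out method of \cite{AFWZ}. Let $W^{(i)}$ be $W$ with row and column $i$ set to zero, so that $\|W^{(i)}\|_\op\le\|W\|_\op$. Let $\hat V^{(i)}$ be the fixed point for $(\E A+W^{(i)})/d$ if $\|W^{(i)}\|_\op\le C\sqrt d$, and $X$ otherwise. It is independent of $W_{i\cdot}$.

Fix a small $\eta>0$. For any $U$ independent of $W_{i\cdot}$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:rowconc}
d^{-1}\|W_{i\cdot}U\|_2\le\eta\|U\|_{2,\infty}+C_\eta\|U\| .
\end{equation}
To see this, bound $\|W_{i\cdot}U\|_2$ by $\sum_j(A_{ij}+P_{ij})\|U_{j\cdot}\|_2$, note that $\sum_jP_{ij}\|U_{j\cdot}\|_2\le Cd\|U\|$, and apply Chernoff's bound with parameter $2/(\kappa\eta\|U\|_{2,\infty})$.

Put $R=1+\|X\|_{2,\infty}+\|\hat V\|_{2,\infty}$, $D_i=\|\hat V-\hat V^{(i)}\|_F$ and $q_i=d^{-1}\|W_{i\cdot}(\hat V^{(i)}-X)\|_2$. By \eqref{eq:rowconc}, $q_i\le\eta(R+D_i)+o(1)$ for all $i$. The map $\Phi_M(V)$ depends on $M$ only through $MV$, and in a Lipschitz way. Hence the contraction property gives
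\[
D_i\le Cd^{-1}\|(W-W^{(i)})\hat V^{(i)}\|_F\le C\{q_i+1+\eps(R+D_i)\}.
\]
So $D_i\le CR$ and $q_i\le C\eta R$. It follows that
\[
\|M_{i\cdot}(\hat V-X)\|_2\le C\|\hat V-X\|+q_i+C\eps D_i\le C\eta R .
\]
The fixed point equation now gives $R\le C+C\eta R$, so $R\le C$. Since $\eta$ is arbitrary and $\Gamma(\hat V)\to L^\top$, \eqref{eq:rows} follows.

\emph{Step 3: the margins.} Along any sequence of nodes with $x_i\to x$, we have $d^{-1}\log\E e^{dw^\top\xi_i}\to\Lambda_x(w)$, so (F4) applies. The function $\Lambda_x^*(z)$ is jointly lower semicontinuous and at least $\|z\|_2-C$, so its sublevel sets in $\cX\times\R^K$ are compact. It vanishes only at $z=\nabla\Lambda_x(0)=x$, where $\Delta_x(x)\ge\lambda\kappa$. Thus $I(\lambda)>0$.

Suppose $\tau I(\lambda)>1$, and choose $r<I(\lambda)$ with $\tau r>1$. By compactness there is $\gamma>0$ such that $\Delta_x(z)>3\gamma$ whenever $\Lambda_x^*(z)\le r$. Applying (F4) along convergent subsequences gives
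\[
\max_i\Prob\{\Delta_{x_i}(\xi_i)\le3\gamma\}\le e^{-(r-o(1))d}=o(1/n).
\]
By \eqref{eq:rows}, with high probability all rows of $\cT(\hat V)$ have margin at least $2\gamma$. Hence $F(\hat V)=\Phi(\hat V)=\hat V$ and $\supp\hat V=\supp X$.

\emph{Step 4: convergence.} Let $s=\|V-\hat V\|\le2\delta$, and write
\[
\cT(V)-\cT(\hat V)=\big[M\hat V(\Gamma(V)-\Gamma(\hat V))+\bar P(V-\hat V)\Gamma(V)\big]+(M-\bar P)(V-\hat V)\Gamma(V).
\]
Each row of the bracket has norm at most $Cs$, and the last term is $O(\eps s)$. If $s\le c\gamma$, apply \eqref{eq:stab} with $z^0$ a row of $\cT(\hat V)$ plus the bracket. This gives
\begin{equation}\label{eq:close}
\|\cS(\cT(V))-\mathcal P(\cT(V))\|\le C_\gamma\eps s .
\end{equation}
If $s>c\gamma$, take for $z^0$ a row of $\bar PV\Gamma(V)$. It is within $C(\delta+\eps)$ of $x_i$, so its margin is at least $c$. The left side of \eqref{eq:close} is then at most $C\eps$, and \eqref{eq:close} holds again. In particular, $\delta$ does not depend on $\gamma$.

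Therefore $\|F(V)-\hat V\|\le(\rho_0+o(1))s$. Once $s\le n^{-1/2}$, every row of $\cT(V)-\cT(\hat V)$ is $o(1)$, so $F(V)$ has the correct support. This proves (a).

\emph{Step 5: the converse.} Write $I=\min(I_1,I_2)$. Here $I_1$ uses the constraint that $z_k\le\lambda\|z\|_\infty$ for some $k\in\supp x$, and $I_2$ that $z_k\ge\lambda\|z\|_\infty$ for some $k\notin\supp x$. Both are monotone in $\lambda$, and we exclude their discontinuities. If $\tau I(\lambda)<1$, moving $\lambda$ slightly produces $(x,z)$ with $\tau\Lambda_x^*(z)<1$ and either $\Delta_x(z)<0$ or $z=0$.

If $z=0$, use (A3) to choose $x'\in\cX$ with a different support, so that $\Delta_x(x')<0$. We have $w^\top x'=\int(x'^\top By)(w^\top Ly)\,d\mu(y)$, and maximizing under the integral shows that $\Lambda_x^*(x')<\infty$. By convexity, we may replace $z$ by a small positive multiple of $x'$. So in all cases $\Delta_x(z)<0$.

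There are $n/\log n$ nodes whose rows are within $o(1)$ of $x$. By (F4), for some $\gamma,c'>0$, each of them has $\Delta_{x_i}(\xi_i)<-\gamma$ with probability at least $n^{-1+c'}$. By (F2), with high probability one of them does, and then $\supp F(\hat V)\ne\supp X$ by \eqref{eq:rows}. But a fixed point of $F$ in $\cB$ with the support of $X$ is a fixed point of $\Phi$, and so equals $\hat V$. This proves (b). \qed

\subsection*{Proof of Proposition \ref{prop:start}}

Let $U$ contain the $K$ eigenvectors of $A$ with largest absolute eigenvalues, with $\ip UU=I$ and the first column of positive sum. The entries of $\bar P$ are comparable, so its Perron eigenvalue is separated from the others by a constant. By (F1) and the Davis--Kahan theorem, $U=XR+O(\eps)$, where $R$ is well conditioned and the first column $Xr_1$ of $XR$ is the Perron vector. The entries of $r_1$ lie in $[c,C]$.

Let $h=1/\log d$, and keep the rows of $U$ that have at least $nh^{K+1}$ rows within distance $h$. At most $Cn\eps^2/h^2=o(nh^{K+1})$ rows differ from those of $XR$ by more than $h$. So every kept row is within $2h$ of $R^\top\cX$. Dividing a bounded region into $O(h^{-K})$ cells of diameter $h$ also shows that each community has a kept pure row with error at most $h$.

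Divide each kept row by its first entry. The resulting points are within $o(1)$ of the simplex spanned by the rows of $\diag(r_1)^{-1}R$, and one of them is within $o(1)$ of each vertex. Choose $K$ of them to form a matrix $\hat R$ of largest absolute determinant. A stochastic matrix has absolute determinant at most one, with equality only for permutations. Hence $\hat R=\diag(r_1)^{-1}R+o(1)$ up to the order of rows, and we take $V^{(0)}=\cN(U\hat R^{-1})$. \qed

\subsection*{Proof of Theorem \ref{thm:global}}

Let $T=\lceil2\log n/\log d\rceil$. Then $T=o(d)$, $C^T=n^{o(1)}$ and $T^2d/n\to0$. We need three lemmas.

\begin{lemma}\label{lem:walks}
There are deterministic numbers $a_t\ge(cd)^t$ such that with high probability, for all $0\le t\le T$, we have $n^{-1}\tr W^{2t}\le Ca_t$, and $(W^{2t})_{ii}\ge ca_t$ for all but $o(n)$ nodes. Moreover, $\E[(W^{2t+1})_{ii}^2]\le(Cd)^{2t+1}/n$ for all $i$ and $t\le T$.
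\end{lemma}

\begin{proof}
\emph{Reduction to a tree.} Expand the moments as sums over closed walks from $i$ of even length $k\le8T$, concatenating the two walks in a second moment. Only walks that use each of their edges at least twice contribute. The \emph{shape} of a walk is obtained by numbering its vertices in order of appearance. Let $N_v$ count the contributing shapes with $v$ vertices, so $v\le k/2+1$.

We bound $N_v$ by the comparison method of \cite{BvH}. Let $\Xi$ be a symmetric $k\times k$ matrix with zero diagonal and independent entries above it, equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. These entries are centered, and all their higher moments are at least one. The standard norm bound for matrices with bounded independent centered entries gives $N_v(k/2)^v\le\E\tr\Xi^k\le k(Ck)^{k/2}$. Thus $N_v\le C^kk^{k/2+1-v}$.

A shape with $e$ edges contributes at most $n^{v-1}(Cd/n)^e$ in absolute value. Since $k\le d$, the tree shapes contribute at most $(Cd)^{k/2}$ in total. The other shapes have $v\le e\le k/2$, and contribute at most $(Cd)^{k/2}/n$. A closed walk of odd length contains a cycle, which proves the last assertion.

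Consider the branching process in which an individual of type $i\in[n]$ has independent Poisson$(P_{ij})$ numbers of children of each type $j$. Let $h(t)$ count the closed walks of length $2t$ from the root of its family tree, and write $\E_i$ when the root has type $i$. For $q=1,2$, the factorial moments of the Poisson law express $\E_ih(t)^q$ as the sum of $\prod_eP_e$ over the relevant tree shapes and all their labelings with root $i$. The non-injective labelings contribute at most $(Cd)^{qt}/n$. Also $P_e(1-P_e)^l\le\E W_e^l\le P_e$ for even $l\ge2$. Therefore
\begin{equation}\label{eq:tree}
\E[(W^{2t})_{ii}^q]=(1+O(Td/n))\,\E_ih(t)^q+O((Cd)^{qt}/n).
\end{equation}

\emph{Returns to the root.} Put $\bar h_i(t)=\E_ih(t)$ and $a_t=n^{-1}\sum_i\bar h_i(t)$. Being a sequence of even moments, $a_t$ is log-convex. We have $a_0=1$, $a_1\ge cd$, and $a_{2t}\le(Cd)^{2t}$ for $t\le2T$ by the count above. So $a_t\ge(cd)^t$, and
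\[
cd\le a_t/a_{t-1}\le(a_{2t}/a_t)^{1/t}\le Cd\qquad(1\le t\le2T).
\]
Now regard all sequences as indexed by $\{1,\dots,2T\}$, with convolution $*$. Let $Y(s)$ be the sum, over the children of the root, of the count $h(s-1)$ in the child's subtree. Cutting a walk at its returns to the root gives $h=\sum_{r\ge1}Y^{*r}$. The moment formula for Poisson sums is
\begin{equation}\label{eq:poisson}
\E_i\prod_{l=1}^NY(s_l)=\sum_\pi\prod_{\mathcal J\in\pi}\ \sum_jP_{ij}\,\E_j\prod_{l\in\mathcal J}h(s_l-1),
\end{equation}
where $\pi$ runs over the partitions of $[N]$. In particular, $y_i(s):=\E_iY(s)\asymp da_{s-1}\asymp a_s$. Keeping only the partition into singletons shows that $H_i:=\sum_{r\ge1}y_i^{*r}\le\bar h_i$.

Suppose that $x_i$ is one of the two extreme rows in (A4). Since $\bar h_i$ depends only on $x_i$, which occurs at least $\kappa n$ times, $H_i\le a/\kappa\le C_0y_i$. With $\eta=1/C_0$, the binomial theorem gives
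\[
\sum_{r\ge1}(1+\eta)^{r-1}y_i^{*r}=\sum_{j\ge1}\eta^{j-1}H_i^{*j}\le C_0\sum_{j\ge1}y_i^{*j}=C_0H_i\le Ca .
\]
Thus $y_i^{*r}\le C(1+\eta)^{-r}a$, and the case $r=2$ gives $a*a\le Ca$. For any other node, (A4) bounds $y_i$ by a convex combination of the two extreme sequences. Expanding its $r$th convolution power gives the same bound with a larger $C$. So there are constants $c_0>0$ and $R\ge1$ such that
\begin{equation}\label{eq:returns}
\sum_{r\ge1}e^{c_0r}y_i^{*r}\le Ra\qquad\text{for all }i .
\end{equation}

\emph{Moments on the tree.} We show by induction on $Q=\sum_lt_l\le2T$ that
\begin{equation}\label{eq:mom}
\E_i\prod_lh(t_l)\le\prod_l(Ra_{t_l})\qquad\text{for all }i.
\end{equation}
Factors with $t_l=0$ can be dropped, so the case $Q=0$ is trivial. Consider \eqref{eq:poisson} with $\sum_ls_l=Q$. By the induction hypothesis, a block with $|\mathcal J|\ge2$ contributes at most
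\[
Cd\prod_{l\in\mathcal J}(Ra_{s_l-1})\le\vartheta^{|\mathcal J|-1}\prod_{l\in\mathcal J}y_i(s_l),\qquad \vartheta=CR^2/d .
\]
Building a partition one element at a time gives $\sum_\pi\vartheta^{N-|\pi|}\le\prod_{l<N}(1+l\vartheta)\le e^{\vartheta N^2}$. Hence
\begin{equation}\label{eq:Y}
\E_i\prod_{l=1}^NY(s_l)\le e^{\vartheta N^2}\prod_{l=1}^Ny_i(s_l).
\end{equation}
As $N\le2T=o(d)$, we have $\vartheta N\le c_0/2$. Expanding each $h(t_l)$ in terms of $Y$, and using \eqref{eq:Y} and \eqref{eq:returns}, proves \eqref{eq:mom}.

It follows that $ca_t\le\bar h_i(t)\le Ra_t$. Moreover, $e^{\vartheta N^2}\le1+C\vartheta e^{c_0N}$, so \eqref{eq:Y} and \eqref{eq:returns} give $\E_ih(t)^2\le H_i(t)^2+Ca_t^2/d$ for $1\le t\le T$. Together with $H_i\le\bar h_i$ and \eqref{eq:tree}, this yields
\[
\E\sum_{t\le T}\frac1n\sum_i\frac{((W^{2t})_{ii}-\bar h_i(t))^2}{a_t^2}\le CT\Big(\frac1d+\frac{Td}n+\frac{C^T}n\Big)=o(1).
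\]
Markov's inequality completes the proof.
\end{proof}

Let $\bar W=\eps W$, $\tilde g_t=\bar W^t\sigma$ and $g_t=\tilde g_t/\|\tilde g_t\|$. Write $\ell(f)=\ip Xf\in\R^2$. Partition the nodes into $\mathcal C_1,\mathcal C_2$, placing pure nodes in their own community and mixed nodes in $\mathcal C_1$. Put $X_k^\circ=X_k1_{\mathcal C_k}$, so that $X^\circ=X+O(\sqrt\omega)$.

\begin{lemma}\label{lem:noise}
Let $\zeta_t=C_1^{t+1}n^{-1/2}\log d$, for a large constant $C_1$. With high probability, the following hold for $k=1,2$ and every $g=g_t$ with $0\le t\le T$.
\begin{itemize}
\item[(N1)] $c\le\|\bar Wg\|\le C$ and $\ip{|g|}{X_k}\ge c$.
\item[(N2)] $\|\ell(g)\|_2+|\ip g{\bar Wg}|+|\ip{|g|}{\bar Wg}|\le\zeta_t$.
\item[(N3)] Uniformly in $|\beta|\le\log n$, replacing $g$ by $-g$ changes $\ip{(g+\beta X_k^\circ)_+}{X_k^\circ}$ and $\|(g+\beta X_k^\circ)_+1_{\mathcal C_k}\|$ by $o(1)$.
\end{itemize}
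\end{lemma}

\begin{proof}
Condition on a graph satisfying (F1) and the high probability statements of Lemma~\ref{lem:walks}. Each convex function of $\sigma$ used below has Lipschitz constant at most $C^{t+1}n^{-1/2}$. By (F3), its variance is at most $C^{t+1}/n$.

(N1) Khintchine's inequality and Lemma~\ref{lem:walks} show that $\ip{|\tilde g_t|}{X_k}$ has mean at least $c(a_t/d^t)^{1/2}$. The mean of $\|\tilde g_t\|$ is at most $C(a_t/d^t)^{1/2}$. Both functions are convex, so with high probability they are within $n^{-1/4}$ of their means for all $t\le T$. Since $a_t/d^t\ge c^t=n^{-o(1)}$, we get $\ip{|g_t|}{X_k}\ge c$ and $\|\tilde g_t\|\ge c^{t+1}$. By the Cauchy--Schwarz inequality, $\|\bar Wg_t\|=\|\tilde g_{t+1}\|/\|\tilde g_t\|$ is non-decreasing in $t$, so it is at least $\|\tilde g_1\|\ge c$.

(N2) Directly, $\E\|\ell(\tilde g_t)\|_2^2\le C^{t+1}/n$. The quadratic form $\ip{\tilde g_t}{\tilde g_{t+1}}$ has variance at most $C^{t+1}/n$. Its mean is $n^{-1}\tr\bar W^{2t+1}$, whose unconditional second moment is at most $C^{t+1}/n$ by Lemma~\ref{lem:walks}. For the third term, the functions $f_1(\sigma)=\|\,|\tilde g_t|+(\tilde g_{t+1})_+\|$ and $f_2(\sigma)=\|(\tilde g_{t+1})_+\|$ are convex and at most $C^{t+1}$, and
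\[
2\ip{|\tilde g_t|}{\tilde g_{t+1}}=f_1(\sigma)^2-f_1(-\sigma)^2-f_2(\sigma)^2+f_2(-\sigma)^2 .
\]
Since $\sigma$ and $-\sigma$ have the same law, this too has second moment at most $C^{t+1}/n$. Use $\|\tilde g_t\|\ge c^{t+1}$, apply Chebyshev's inequality and sum over $t$. For large $C_1$, the total failure probability is $O(1/\log^2d)$.

(N3) With $\tilde g_t$ in place of $g$, both functions are convex in $\sigma$ and $C$-Lipschitz in $\beta$. Take a grid of mesh $n^{-1/8}$ in $[-n^{1/8},n^{1/8}]$. By Chebyshev's inequality and a union bound, the values at $\sigma$ and $-\sigma$ differ by at most $Cn^{-1/8}$ throughout this interval and for all $t\le T$, except with probability $n^{-1/2+o(1)}$. Now divide by $\|\tilde g_t\|=n^{o(1)}$.
\end{proof}

We work on the events of (F1) and Lemma~\ref{lem:noise}. Say that $V$ is \emph{represented by} non-negative vectors $(v_1,v_2)$ if $V=\cN(v_1,v_2)$ up to the order of columns.

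\begin{lemma}\label{lem:step}
There are constants $r_0,c_2>0$ for which the following holds when $\omega$ is small. Let $t<T$, $g=g_t$ and $\zeta_t\le r\le r_0$. Let $V$ be represented by $(v_1,v_2)$, with
\[
\|v_1-g_+\|+\|v_2-g_-\|\le r,\qquad \operatorname{dist}\big(\ell(v_1-v_2),\ \R\,\ell(v_1+v_2)\big)\ge b\ge\eps^{1/2}r .
\]
Then there is $\beta\in\R^2$, of Euclidean norm $\alpha\ge cb/\eps$, with
\begin{equation}\label{eq:opposed}
\beta_1\beta_2<0,\qquad \min_k|\beta_k|\ge c_2\alpha,
\end{equation}
such that, for $w=g_{t+1}+X\beta$, the matrix $F(V)$ is represented by $(v_1',v_2')$ with
\begin{equation}\label{eq:state}
\|v_1'-w_+\|+\|v_2'-w_-\|\le C(r+\eps^{1/2})\alpha .
\end{equation}
Moreover, $r\le C\eps^{1/2}\alpha$.
\end{lemma}

\begin{proof}
Let $\bar A=\eps A=\eps^{-1}\bar P+\bar W-\eps\diag(P)$. The last term has operator norm $O(n^{-1/2})=O(r)$. So, for any $f=g+O(r)$, (N2) gives
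\begin{equation}\label{eq:Af}
\ell(f)=O(r),\qquad \bar Af=\eps^{-1}XB\ell(f)+\bar Wg+O(r).
\end{equation}
Let $s=v_1+v_2=|g|+O(r)$. By (N1), both entries of $\ell(s)$ lie in $[c,C]$. As $B$ has positive entries, $\ip s{\bar As}\asymp\|\bar As\|\asymp\eps^{-1}$. By (N2), $\ip s{\bar Wg}=O(r)$.

Choose $\varsigma$ so that $u=v_1-v_2-\varsigma s$ satisfies $\ip s{\bar Au}=0$. Applying \eqref{eq:Af} to $v_1-v_2$ shows that $\varsigma=O(r)$, so $u=g+O(r)$. By hypothesis, $\|\ell(u)\|_2\ge b$. Put $\nu=\|\bar Wg\|$ and $\beta=B\ell(u)/(\eps\nu)$. Then $\alpha\ge cb/\eps$, so $r\le C\eps^{1/2}\alpha$, and \eqref{eq:Af} becomes $\bar Au=\nu w+O(r)$. Taking inner products with $s$ and $u$, and using (N2),
\[
\ell(s)^\top\beta=O(r)=o(\alpha),\qquad \ip u{\bar Au}=O(r\alpha+r).
\]
The first relation proves \eqref{eq:opposed}.

In the basis $(s,u)$, the form $\ip\cdot{\bar A\,\cdot}$ is diagonal. Hence $\cT(V)$ is a non-zero scalar multiple of
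\begin{equation}\label{eq:T}
\bar Au\,\ip uV+\frac{\ip u{\bar Au}}{\ip s{\bar As}}\,\bar As\,\ip sV=\nu\,(m_1w,\,-m_2w)+O(r\alpha+r),
\end{equation}
where $(m_1,-m_2)=\ip uV$ and the columns are ordered as $(v_1,v_2)$. With the adjugate convention, this also holds when $\ip u{\bar Au}=0$.

We have $m_1=\|g_+\|+O(r)$ and $m_2=\|g_-\|+O(r)$. By (N3) at $\beta=0$, $\|g_\pm\|=2^{-1/2}+o(1)$. For small $r_0$, the ratio $m_1/m_2$ therefore lies between $\lambda^{1/2}$ and $\lambda^{-1/2}$. So every non-zero multiple $z^0$ of $(m_1,-m_2)$ has margin at least $c\|z^0\|_2$ for the set consisting of its positive coordinate. Apply \eqref{eq:stab} to the rows with $w_i\ne0$, and $\|\cS(z)\|_2\le\|z\|_2$ to the others. Thresholding $\pm$\eqref{eq:T} then gives $\nu(m_1w_\pm,m_2w_\mp)+O(r\alpha+r)$. Dividing the columns by $\nu m_1$ and $\nu m_2$ proves \eqref{eq:state}.

Finally, $\ell(w)=\beta+O(\omega\alpha)+o(\alpha)$ by (N2). With \eqref{eq:opposed}, this gives $\|w_\pm\|\ge c\alpha$. So for small $r_0$ neither column vanishes, and $F(V)$ is defined.
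\end{proof}

\emph{Growth of the signal.} At time zero, take $(v_1,v_2)=(\sigma_+,\sigma_-)$. The distance in Lemma~\ref{lem:step} is $|\ip{Xe}\sigma|$, where $e$ is a deterministic unit vector orthogonal to $\ell(\mathbf 1)$. The entries of $Xe$ are bounded and $\|Xe\|\ge c$. By the central limit theorem, the distance is at least $b=n^{-1/2}/\log d$ with high probability. The lemma applies with $r=\zeta_0$, and gives a vector $\beta^{(1)}$ of norm $\alpha_1\ge d^{1/3}n^{-1/2}$.

Let $\alpha_*$ be a small constant. Suppose that $V^{(t)}$ is represented by $(v_1,v_2)$ satisfying \eqref{eq:opposed} and \eqref{eq:state} for $w=g_t+X\beta^{(t)}$. Suppose also that the $r$ used in the last step is at most $C_2\alpha_*$, and that
\[
d^{t/3}n^{-1/2}\le\alpha_t\le\alpha_* .
\]
Then $t<T$ and $\zeta_t=o(\alpha_t)$. The pair $(v_1,v_2)$ is within $C_2\alpha_t$ of the positive and negative parts of $g_t$, for a constant $C_2$ that does not depend on the small $\alpha_*$. Also
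\[
\ell(v_1-v_2)=\beta^{(t)}+O((\alpha_*+\omega)\alpha_t)+o(\alpha_t).
\]
For small $\alpha_*$ and $\omega$, the entries of this vector have opposite signs and size at least $c_2\alpha_t/2$. The entries of $\ell(v_1+v_2)$ are non-negative, so the distance in the lemma is at least $c_2\alpha_t/2$. The lemma applies with $r=C_2\alpha_t$ and $b=c_2\alpha_t/2$, and gives $\alpha_{t+1}\ge c\sqrt d\,\alpha_t\ge d^{1/3}\alpha_t$.

Hence there is a first time $t\le T$ with $\alpha_t>\alpha_*$. At this time the error in \eqref{eq:state} is at most
\[
C\big(\min\{\alpha_*,\eps^{1/2}\alpha_t\}+\eps^{1/2}\big)\alpha_t .
\]

\emph{Entering $\cB$.} Let $\alpha^*$ be a large constant. If $\alpha_t>\alpha^*$, then
\[
w/\alpha_t=X^\circ\beta^{(t)}/\alpha_t+O(1/\alpha^*+\sqrt\omega).
\]
By \eqref{eq:opposed}, $V^{(t)}$ is then within $C(\alpha_*+1/\alpha^*+\sqrt\omega)+o(1)$ of $X$, up to the order of columns. Fix $\alpha_*$ and $\alpha^*$ so that this is less than $\delta$ for all small $\omega$.

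It remains to treat $\alpha_*<\alpha_t\le\alpha^*$, where the error in \eqref{eq:state} is $o(1)$. Constants may now depend on $\alpha_*$ and $\alpha^*$, and $\approx$ means equality up to $C\sqrt\omega+o(1)$. After possibly replacing $g=g_t$ by $-g$ and exchanging columns,
\[
V^{(t)}\approx V:=\cN(w_+,w_-),\qquad w=g+\beta_1X_1^\circ-\beta_2X_2^\circ,\qquad \beta_1,\beta_2\in[c,C].
\]
Let $Q=\ip V{X^\circ}$, a non-negative matrix. By (N2), $\ip{w_+-w_-}{X_1^\circ}\approx\beta_1$ and $\ip{w_--w_+}{X_2^\circ}\approx\beta_2$. So $Q_{11}$, $Q_{22}$ and $\det Q$ are at least $c$. Since $\ip VV=I$ and $\|A/d-\bar P\|_\op=o(1)$,
\begin{equation}\label{eq:last}
\cT(V^{(t)})\approx X^\circ Q^{-1}=\frac1{\det Q}\,X^\circ\begin{pmatrix}Q_{22}&-Q_{12}\\-Q_{21}&Q_{11}\end{pmatrix}.
\end{equation}
We must check that the positive entries survive thresholding. Put
\[
p_k(\beta)=\ip{(g+\beta X_k^\circ)_+}{X_k^\circ},\qquad q_k(\beta)=\|(g+\beta X_k^\circ)_+1_{\mathcal C_k}\|^2 .
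\]
Then $q_k'=2p_k\ge0$, and $p_k^2\le p_k'q_k$ almost everywhere by the Cauchy--Schwarz inequality. Differentiation shows that $p_k^2/(q_k+h)$ is non-decreasing for each $h>0$. Using (N3) in the first step,
\[
Q_{21}^2\approx\frac{p_1(-\beta_1)^2}{q_1(-\beta_1)+q_2(\beta_2)}\le\frac{p_1(\beta_1)^2}{q_1(\beta_1)+q_2(\beta_2)}\le\frac{p_1(\beta_1)^2}{q_1(\beta_1)+q_2(-\beta_2)}=Q_{11}^2 .
\]
The same argument compares $Q_{12}$ with $Q_{22}$. As $\lambda<1$, for small $\omega$ each row $z^0$ on the right of \eqref{eq:last} that is indexed by $\mathcal C_k$ has $\Delta_{\{k\}}(z^0)\ge c\|z^0\|_2$. By \eqref{eq:stab}, $V^{(t+1)}\approx\cN(X^\circ)\approx X$. Choosing $\omega$ small, we obtain $V^{(t+1)}\in\cB$. The remaining claims follow from Theorem~\ref{thm:local}(a), which holds simultaneously for all points of $\cB$. \qed

\subsection*{Proof of Theorem \ref{thm:cd}}

(a) Write $J=J_\lambda(p,q)$ and $\psi(t)=p(1-e^{-\lambda t})-q(e^t-1)$. The derivative $\psi'(t)=e^{-\lambda t}(\lambda p-qe^{(1+\lambda)t})$ is decreasing, log-concave where positive, and equal to $D$ at zero. So the length $u(s)$ of $\{t\ge0:\psi'(t)>De^{-s}\}$ is concave in $s$, with $u(0)=0$. In particular, $u(s)\le su(1)$ for $s\ge1$, and $J=\int\psi'_+\ge Du(1)/e$. For $0<\chi\le1/e$, it follows that
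\[
J-\sup_{t\ge0}\{\psi(t)-\chi Dt\}=\int\min(\psi'_+,\chi D)=D\int_{\log(1/\chi)}^\infty u(s)e^{-s}ds\le e\chi\Big(1+\log\frac1\chi\Big)J .
\]
Choose $\chi=\chi(\eta)$ so that the right side is at most $\eta J/4$.

Let $R_{il}$ be the number of neighbors of $i$ in community $l$, divided by $n_l$. If $i$ is in community $k\ne l$, convexity and $m\le\min(n_k,n_l)$ give
\[
\log\E e^{tm(R_{il}-\lambda R_{ik})}\le n_lq(e^{tm/n_l}-1)-(n_k-1)p(1-e^{-\lambda tm/n_k})\le1-m\psi(t).
\]
By \eqref{eq:new} and a union bound, with probability at least $1-e(Kn)^{-\eta/2}$,
\begin{equation}\label{eq:margin}
\lambda R_{ik}-R_{il}>\chi D\qquad\text{for all such }i,l .
\end{equation}
Since $mp\ge mJ\ge\log(Kn)$, Chernoff's bound also gives $R_{il}\le6p$ for all $i,l$, except with probability $(Kn)^{-3}$. Finally, a given set of $j\le2\delta_0mD/p$ nodes spans at least $\chi mDj/64$ edges with probability at most
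\[
(64e\delta_0/\chi)^{\chi mDj/64}\le n^{-3j},
\]
for small $\delta_0=\delta_0(\eta)$. So no such set exists, except with probability $2n^{-2}$.

On these events, let $V$ differ from $Z$ on a set $S$ of $s\le\delta_0mD/p$ rows. Let $e(i,S)$ count the neighbors of $i$ in $S$. The column sums of $V$ are at least $m/2$, so
\[
|\widetilde T_{il}-R_{il}|\le(2/m)\{e(i,S)+6ps\}.
\]
Take $\delta_0\le\chi/48$. If $e(i,S)\le\chi mD/8$, this bound is at most $\chi D/2$, and by \eqref{eq:margin} row $i$ of the next iterate equals that of $Z$. In particular, $Z$ is a fixed point. If $s\ge1$ and $\lceil s/2\rceil$ rows of the next iterate were wrong, these nodes and $S$ would form a set of size at most $2s$ spanning at least $\chi mDs/32$ edges. This is excluded, so the number of wrong rows halves at every step.

(b) We have $\psi'(t)\le De^{-\lambda t}$, so $J>0$ implies $D\ge\lambda J$. The first claim therefore follows from (a). For the second, (F4) gives $\Prob(R_{il}>\lambda R_{ik})=n^{-J_\lambda(a,b)/K+o(1)}$. If $J_\lambda(a,b)<K$, then by (F2) some node has this property with high probability, and $Z$ is not a fixed point. \qed

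\subsection*{Proof of Proposition \ref{prop:collapse}}

By Chernoff's bound, with high probability no node is isolated and all entries of the first iterate are $(1+o(1))/K$. Suppose that $V$ is positive and that, for each $k\ne l$, the ratios $r_j=V_{jk}/V_{jl}$ satisfy $\max_jr_j/\min_jr_j<1/\lambda$. Then $\widetilde T_{ik}/\widetilde T_{il}=\bar r_i/\bar r$, where $\bar r_i$ and $\bar r$ are weighted averages of the $r_j$, and $\bar r$ does not depend on $i$. This quotient lies in $(\lambda,1/\lambda)$, so no entry is removed. The new ratios $\bar r_i/\bar r$ satisfy the same condition, and the claim follows by induction. \qed

\subsection*{Proof of Corollary \ref{cor:it}}

The rows of $X$ are $(\sqrt2,0)$ and $(0,\sqrt2)$, so $G=I$, and $B$ has diagonal entries $a/2$ and off-diagonal entries $b/2$. Conditions (A1)--(A4) hold for every $\lambda\in(0,1)$, with a suitable $\kappa$. For a node of community 1 with $N_1$ and $N_2$ neighbors in the two communities, $\xi_i$ is a positive multiple of $(aN_1-bN_2,\ aN_2-bN_1)$. These two entries have a non-negative sum. Hence the margin is positive exactly when the second is less than $\lambda$ times the first, that is, when $N_2<\lambda'N_1$.

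The rate of the complementary half-plane is
\[
\sup_{t\ge0}\big\{\tfrac a2(1-e^{-\lambda't})-\tfrac b2(e^t-1)\big\}=\tfrac12J_{\lambda'}(a,b).
\]
As $\lambda\to1$ we have $\lambda'\to1$. By \eqref{eq:Jlow}, $I(\lambda)>1$ for all $\lambda$ close enough to one when $\sqrt a-\sqrt b>\sqrt2$, and Theorem~\ref{thm:global} applies. \qed

\end{document}
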